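# Admissibility of Covariance Estimators Penalized on the Matrix-Log Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyler and Yi (2019) compare four covariance estimators obtained by putting a ridge penalty on $\log\Sigma$, and recommend the one which penalizes the shape matrix. We ask which of the four are admissible under Stein's loss. The three competitors turn out to be inadmissible for all $n\ge q\ge2$ and every tuning parameter $\eta$. The shape-penalized estimator, although defined as a mode, is exactly a generalized Bayes rule, and is admissible, once $n\min(1,\eta)$ exceeds a constant depending only on the dimension $q$. For $q=2$ no condition is needed. For $q\ge3$ admissibility fails when $n\eta\le q/26$, so the order $1/n$ for $\eta$ is sharp. The main step is to show that a certain matrix function built from Lambert's $W$ is the Laplace transform of a positive measure.

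**Keywords:** admissibility; complete monotonicity; Lambert $W$ function; penalized covariance matrices; shape matrix.

## 1. Introduction and Motivation

Let $x_1,\dots,x_n$ be a sample from $N_q(0,\Sigma)$, with $n\ge q\ge2$, and let $S=n^{-1}\sum x_ix_i^{\mathrm T}$. For a fixed $\eta>0$, consider minimizing
$$\operatorname{tr}(\Sigma^{-1}S)+\log\det\Sigma+\eta\,\|\log\Sigma-cI\|_F^2 \tag{1}$$
over $\Sigma>0$. Tyler and Yi (2019) study four choices of the target $c$.

| Estimator | Target $c$ | Proposed by |
|---|---|---|
| LogF | $0$ | Deng and Tsui (2013) |
| mLogF | $q^{-1}\log\det S$ plus a constant | Yu, Wang and Zhu (2017) |
| dLogF | $\log(q^{-1}\operatorname{tr}S)$ | Tyler and Yi (2019) |
| sLogF | $q^{-1}\log\det\Sigma$ | Tyler and Yi (2019) |

The last choice penalizes the shape matrix $\Sigma/(\det\Sigma)^{1/q}$. Tyler and Yi use geodesic convexity to show that each problem has a unique solution. Their case for sLogF rests on heuristics and numerical results, and in their simulations sLogF and dLogF are hard to tell apart. This raises the question of whether any exact optimality property separates the four estimators.

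We show that admissibility does. Only sLogF can be admissible, and it is admissible when $n\min(1,\eta)\ge C_q$. It is then the Bayes rule for a prior which is invariant in scale and proper in shape. This is not the prior suggested by the penalty, since it is supported on matrices of bounded condition number.

It is well known that penalized estimators are posterior modes; see Yi and Tyler (2026, Section 2.3) for the present setting. This says nothing about their admissibility. Linear shrinkage estimators arise from both modes and means, because of conjugacy (Diaconis and Ylvisaker, 1979; Haff, 1980). Gribonval (2011) and Gribonval and Nikolova (2021) express posterior means as penalized estimators. The reverse passage, needed here, requires a positive prior, and one may not exist; see Datta and Polson (2025) for normal means. We know of no earlier admissibility result for the estimators (1).

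On the analytic side, the closest result is that of Wei (2026), who answers a question of Scott and Sokal (2014) by showing that large negative powers of hyperbolic polynomials are Laplace transforms of positive measures. That theorem does not apply here. Our function is transcendental, and it stays finite, with a finite gradient, at the non-zero boundary points of its cone. Part of its inverse transform therefore has no saddle point, and this part takes most of the work.

Section 2 reduces admissibility to a question about Laplace transforms. Section 3 treats the first three estimators, Section 4 treats sLogF, and Section 5 describes the prior for $q=2$. The remaining proofs are collected in the appendix.

## 2. Admissibility and Laplace Transforms

Write $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices, and let $N=q(q+1)/2$. Throughout, the loss is Stein's,
$$L(\delta,\Sigma)=\operatorname{tr}(\delta\Sigma^{-1})-\log\det(\delta\Sigma^{-1})-q,$$
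with risk $\mathcal R(\Sigma,\delta)$. Under this loss $S$ itself is inadmissible (James and Stein, 1961).

The Bayes rule for a prior $\pi$ is $\delta_\pi=\{\mathbb E(\Sigma^{-1}\mid S)\}^{-1}$. The posterior loss of any other rule $\delta$ exceeds that of $\delta_\pi$ by $L(\delta,\delta_\pi)$. Put $K=\frac n2\Sigma^{-1}$ and $\nu(dK)=(\det K)^{n/2}\pi(dK)$. Then $\delta=\delta_\pi$ satisfies
$$\delta(S)^{-1}=-\tfrac2n\nabla\log M_\nu(S),\qquad M_\nu(S)=\int e^{-\langle K,S\rangle}\,\nu(dK). \tag{2}$$

The next two lemmas adapt standard arguments to this loss. The first follows the complete class theorems of Berger and Srinivasan (1978) and Brown (1986). The second uses the method of Blyth (1951).

**Lemma 2.1.** *If $\delta$ is continuous, has finite risk and is admissible, then (2) holds on $S>0$ for some non-zero measure $\nu$ on the positive semidefinite matrices.*

**Lemma 2.2.** *Suppose $\nu\neq0$ is concentrated on positive definite matrices of bounded condition number, and $M_\nu$ is finite and homogeneous of degree $-nq/2$. Then the rule (2) is admissible.*

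## 3. Fixed and Estimated Targets

Let $W$ be the principal branch of Lambert's function, so that $W(z)e^{W(z)}=z$. Let $h=W+W^2/2$, so that $h'(z)=W(z)/z=e^{-W(z)}$. Define
$$G(T)=\operatorname{tr}W(T),\qquad H(T)=\operatorname{tr}h(T),\qquad \tau=n\eta,\qquad \theta=\frac q{2\eta}.$$

**Lemma 3.1.** *Each of the four estimators has finite risk and satisfies*
$$\widehat\Sigma^{-1}=2\eta\,g^{-1}h'(S/g),\qquad g=2\eta\,e^{c-1/(2\eta)}. \tag{3}$$
*For sLogF, $g=g(S)$ is the solution of $G(S/g)=\theta$.*

**Theorem 3.1.** *LogF, mLogF and dLogF are inadmissible for all $n\ge q\ge2$ and $\eta>0$.*

There are two different reasons. For mLogF and dLogF, the right side of (3) is not a gradient. For LogF it is a gradient, but a measure $\nu$ satisfying (2) would have to give a negative integral to a principal minor of $K$.

## 4. Penalizing the Shape Matrix

For sLogF, define
$$\psi(S)=H\{S/g(S)\}+\theta\log g(S),\qquad M(S)=e^{-\tau\psi(S)}.$$
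The derivative of $H(S/g)+\theta\log g$ in $g$ vanishes at $g(S)$. Hence $\nabla\psi=g^{-1}h'(S/g)$, and so $\widehat\Sigma^{-1}=-\frac2n\nabla\log M$. Moreover, $M$ is homogeneous of degree $-\tau\theta=-nq/2$, exactly as Lemma 2.2 requires. It remains to decide whether $M$ is the Laplace transform of a positive measure.

**Theorem 4.1.** *For each $q$ there is a finite constant $C_q$ such that the following hold.*

*(i) If $n\min(1,\eta)\ge C_q$, then sLogF is admissible. It is the generalized Bayes rule for the product of the invariant prior on scale and a compactly supported, orthogonally invariant probability measure on shapes.*

*(ii) If $q=2$, the same is true for all $n\ge2$ and $\eta>0$.*

*(iii) If $q\ge3$ and $n\eta\le q/26$, then sLogF is inadmissible.*

These are exact finite-sample statements for a fixed $\eta$. They do not cover a data-driven choice of $\eta$. The proof of (i) is by compactness and gives no numerical value for $C_q$, so the exact boundary between (i) and (iii) remains open.

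Both (i) and (iii) depend on the behavior of $M$ at indefinite matrices. For $T>-I/e$, let $w_1,\dots,w_q$ be the eigenvalues of $W(T)$, and set $\sigma(T)=\langle W'(T),T\rangle=\sum w_j/(1+w_j)$. Define
$$\Omega=\{gT: g>0,\ T>-I/e,\ G(T)>\theta\},\qquad \mathcal T=\{T>-I/e: G(T)=\theta,\ \sigma(T)\ge0\}.$$
Since $G$ is concave, $\Omega$ is an open convex cone. It contains every non-zero positive semidefinite matrix.

**Lemma 4.1.** *(i) Every non-zero $S\in\overline\Omega$ is uniquely and continuously of the form $g(S)T$ with $g(S)>0$ and $T\in\mathcal T$. Here $S\in\Omega$ if and only if $\sigma(T)>0$.*

*(ii) The functions $g$ and $\psi$ extend holomorphically to all $Z=S+iY$ with $S\in\Omega$ and $Y$ real symmetric. They satisfy $\operatorname{Re}g(Z)\ge g(S)$ and $|M(Z)|\le C\|Z\|^{-nq/2}$, where $C$ depends on $n,q,\eta$.*

*(iii) If $S\pm Y/u_0\in\Omega$, there is a positive measure $\mu$ of mass $\theta$ on $[-u_0,u_0]$ such that*
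$$\psi(S+irY)=\psi(S)+\int\log(1+iru)\,\mu(du),\qquad r>0.$$
*In particular, $\operatorname{Re}\psi(S+irY)$ is convex in $\log r$.*

For $n>q+1$, part (ii) allows us to define
$$m(K)=(2\pi)^{-N}\int e^{\langle K,S+iY\rangle}M(S+iY)\,dY. \tag{4}$$
This function is real, continuous and homogeneous, and by Cauchy's theorem it does not depend on $S\in\Omega$. Letting $S\to\infty$ along a ray shows that $m(K)=0$ if $\langle K,S\rangle\le0$ for some $S\in\Omega$.

Thus $m$ is supported on the dual cone of $\Omega$, whose non-zero elements are positive definite with bounded condition number. Fourier inversion gives $M=M_\nu$ with $\nu=m(K)\,dK$. Theorem 4.1(i) therefore follows from Lemma 2.2 and the next result, with prior density $(\det K)^{-n/2}m(K)$.

**Theorem 4.2.** *There is a finite $C_q>q+1$ such that $m\ge0$ whenever $n\min(1,\eta)\ge C_q$.*

## 5. An Example: Bivariate Data

Let $q=2$ and $Y=\operatorname{diag}(1,-1)$. Then $I\pm Y/u_0\in\Omega$ for some $u_0<1$, and $\psi(I+zY)$ is even in $z$. If $S>0$ has eigenvalues $\bar d\pm r$, Lemma 4.1(iii) and analytic continuation give
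$$M(S)\propto\exp\Big\{-\frac n2\int\log(\bar d^{\,2}-u^2r^2)\,\frac{\mu(du)}\theta\Big\}.$$

Now use the classical identity $\prod y_j^{-\beta_j}=\mathbb E(\sum D_jy_j)^{-\sum\beta_j}$, where $(D_j)$ is Dirichlet with parameters $(\beta_j)$; compare Cifarelli and Regazzini (1990). Approximate $\mu$ by finitely supported measures and pass to a weak limit. This yields a random variable $\omega\in[0,u_0]$ with
$$M(S)\propto\mathbb E\,(\bar d^{\,2}-\omega^2r^2)^{-n/2}=\mathbb E\,\det\{\omega S+(1-\omega)\bar dI\}^{-n/2}.$$

Hence $M\propto M_\nu$, where $\nu$ is the image of the law of $\omega$ times Lebesgue measure on $2\times n$ matrices $X$ under
$$K=\omega XX^{\mathrm T}+\tfrac12(1-\omega)\operatorname{tr}(XX^{\mathrm T})I.$$
The condition number of $K$ is at most $(1+u_0)/(1-u_0)$. Lemma 2.2 now proves Theorem 4.1(ii).

## 6. Appendix: Proofs and Technical Details

### *Proof of Lemma 2.1*

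Every risk function is lower semicontinuous by Fatou's lemma. The risk of $\delta$ is continuous, since it is built from everywhere finite Laplace integrals.

Fix $\epsilon>0$ and a dense sequence $\Sigma_1=I,\Sigma_2,\dots$. Suppose that for each $k$ some rule improves on $\delta$ by $\epsilon$ at $I$ and is no worse at $\Sigma_2,\dots,\Sigma_k$. These rules are bounded in $L^1$ under $\Sigma=I$. By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. By convexity and Fatou's lemma, the limit dominates $\delta$, a contradiction.

So for some $k$ there is no such rule. The separating hyperplane theorem then gives a prior $\pi=(\pi_1,\dots,\pi_k)$ with
$$\sum_j\pi_j\,\mathbb E_{\Sigma_j}L(\delta,\delta_\pi)=\sum_j\pi_j\{\mathcal R(\Sigma_j,\delta)-\mathcal R(\Sigma_j,\delta_\pi)\}\le\epsilon\pi_1 .$$
Thus $\mathbb E_IL(\delta,\delta_\pi)\le\epsilon$. This also holds if $\pi_1=0$, since then $\delta=\delta_\pi$ almost everywhere.

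Consequently $\delta$ is an almost everywhere limit of rules (2), with measures $\nu_k$ normalized by $M_{\nu_k}(I)=1$. The convex functions $\log M_{\nu_k}$ have almost everywhere convergent gradients, so they converge locally uniformly. Let $\nu$ be a vague limit point of the $\nu_k$. Boundedness of $M_{\nu_k}(S/2)$ gives $M_{\nu_k}(S)\to M_\nu(S)$, and (2) follows. ∎

### *Proof of Lemma 2.2*

Write $K=rV$ with $\operatorname{tr}V=1$. By homogeneity the prior is $\pi=r^{-1}dr\,\pi_0(dV)$, with $\pi_0$ finite and compactly supported in $V>0$.

Under the posterior, $\langle K,S\rangle$ has a Gamma$(nq/2)$ distribution, and $\langle V,S\rangle\asymp\operatorname{tr}S$. So the eigenvalues of $\delta$ are of exact order $\operatorname{tr}S$, and its risk is bounded on the support of $\pi$. Also, $u=\log(r\operatorname{tr}S)$ satisfies $\mathbb E\{(1+e^u)|u|e^{|u|/2}\mid S\}\le C$.

For $j\ge2$, let $\pi_j=e^{-|\log r|/j}\pi$, which has mass $O(j)$. The ratio of the weight $e^{-|\log r|/j}$ to its value at $r=1/\operatorname{tr}S$ differs from one by at most $|u|e^{|u|/2}/j$. Hence $\|\delta_{\pi_j}^{-1}-\delta^{-1}\|=O\{1/(j\operatorname{tr}S)\}$, and $L(\delta,\delta_{\pi_j})=O(j^{-2})$ uniformly in $S$. The excess Bayes risk of $\delta$ under $\pi_j$ is therefore $O(1/j)$.

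If $\delta'$ dominated $\delta$, then by strict convexity $(\delta+\delta')/2$ would have smaller risk at every $\Sigma$. Since $\pi_j\ge\pi_2$, the excess Bayes risk would then stay bounded away from zero. ∎

### *Proof of Lemma 3.1*

By Theorem 5.1 of Tyler and Yi (2019), the minimizer of (1) has the eigenvectors of $S$. If $d_j$ are the eigenvalues of $S$, its log-eigenvalues $a_j$ solve $d_je^{-a_j}=1+2\eta(a_j-c)$, with $c=\bar a$ for sLogF.

Put $w_j=d_je^{-a_j}/(2\eta)$. Then $a_j=c+w_j-1/(2\eta)$ and $w_je^{w_j}=d_j/g$, which gives (3). The condition $c=\bar a$ reads $\sum w_j=\theta$.

The eigenvalues of $2\eta\widehat\Sigma$ lie between $g$ and $g+\operatorname{tr}S$. In all four cases $g$ and $\log g$ are integrable, so the risk is finite. ∎

### *Proof of Theorems 3.1 and 4.1(iii)*

For mLogF and dLogF, $g$ is smooth and homogeneous of degree one, and
$$g^{-1}h'(S/g)=\nabla\{H(S/g)\}+G(S/g)\,\nabla\log g .$$
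If this is a gradient, then $d\{G(S/g)\}\wedge d\log g=0$. Contracting with the radial vector field shows that $G(S/g)$ is constant. This is false in both cases, since $G$ is strictly concave on a set of constant trace and unbounded on a set of constant determinant. Lemma 2.1 now gives inadmissibility.

If LogF or sLogF is admissible, Lemma 2.1 shows that $e^{-\tau H}$ (after rescaling) or $e^{-\tau\psi}$, respectively, equals some $M_\nu$. The abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II). Applying this along the lines $S+tI$ shows that the representation persists on $\{T>-I/e\}$ or on $\Omega$, respectively. On that set,
$$(\partial_{11}\partial_{22}-\tfrac14\partial_{12}^2)M_\nu(T)=\int(K_{11}K_{22}-K_{12}^2)\,e^{-\langle K,T\rangle}\nu(dK)\ge0, \tag{5}$$
where $\partial_{12}$ is the derivative along $e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T}$.

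Take $T$ diagonal with $w_1=w_2=w$, and let $r=1/(1+w)$. At the repeated eigenvalue, $h'=e^{-w}$, $W'=re^{-w}$ and $h''=-re^{-2w}$. Also $\partial_{12}^2H=2h''$. For $e^{-\tau H}$, inequality (5) therefore reads $\tau\ge r/2$. This fails as $w\downarrow-1$, which proves Theorem 3.1.

At $T\in\mathcal T\cap\Omega$, implicit differentiation gives $\nabla^2\psi=\nabla^2H-W'(T)\otimes W'(T)/\sigma$. So for $e^{-\tau\psi}$, inequality (5) reads
$$\tau\ge r/2-r^2/\sigma .$$
Suppose $q\ge3$ and $\tau\le q/26$, so that $\eta\le1/26$. Let $q'=q/(1+2\eta)$ and $r=q'/8$. Choose $w_3=\dots=w_q$ so that $\sum w_j=\theta$. Since $w<2<1/(2\eta)$, we have $w_3\ge1/(2\eta)$, and hence
$$\sigma\ge2-2r+\frac{q-2}{1+2\eta}\ge\frac{3q'}4 .$$
Then $\tau\ge q'/24\ge13q/336>q/26$, a contradiction. ∎

### *Proof of Lemma 4.1*

We use the Stieltjes representation of Kalugin, Jeffrey and Corless (2011, equation (26)):
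$$h'(z)=\frac{W(z)}z=\int_{1/e}^\infty\frac{U(dt)}{z+t},\qquad U(dt)=\frac{\operatorname{Im}W(-t+i0)}{\pi t}\,dt .$$
Here $\operatorname{Im}W(-t+i0)$ increases from $0$ to $\pi$. Thus $U(dt)\le dt/t$, and $U(dt)\asymp dt/t$ on $t\ge1$.

(i) For $T\in\mathcal T$, the condition $\sigma\ge0$ reads $\sum(1+w_j)^{-1}\le q$. Hence
$$1+w_j\ge1/q,\qquad \sum w_j^2/(1+w_j)=\theta-\sigma, \tag{6}$$
and $\mathcal T$ is compact. Along each ray $G$ is strictly concave and starts at zero. So a ray meets $\mathcal T$ at most once, and it lies in $\Omega$ exactly when it meets $\mathcal T$ at a point with $\sigma>0$. Finally, $T+\delta I\in\Omega$ for $T\in\mathcal T$ and $\delta>0$. This proves (i). Note also that $g(T+\delta I)>1$.

(ii) We use a half-plane fixed point argument, as in Belinschi and Bercovici (2007). Let $g_0>0$ satisfy $S/g_0>-I/e$ and $G(S/g_0)>\theta$. Such $g_0$ form an interval with upper endpoint $g(S)$. For $\operatorname{Re}g\ge g_0$, put
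$$V_t=g(Z+gt)^{-1},\qquad P=\int t\operatorname{Re}(V_tV_t^*)\,U(dt),\qquad b=\int\|I-tV_t\|_F^2\,U(dt).$$
Since $ZV_t=g(I-tV_t)$, we have $ZV_t=tV_t^*ZV_t+g(I-tV_t)^*(I-tV_t)$. Taking traces and integrating gives
$$B(Z,g):=gG(Z/g)=\langle P,Z\rangle+bg. \tag{7}$$
For real $T>-I/e$ and $R_t=(T+t)^{-1}$, completing the square gives
$$\langle P,T\rangle+b=G(T)+\Delta,\qquad \Delta=\int t\,\|R_t^{-1/2}(V_t-R_t)\|_F^2\,U(dt). \tag{8}$$

Taking $T=S/g_0$ shows that $\operatorname{Re}B\ge\langle P,S\rangle+bg_0\ge g_0G(S/g_0)>\theta g_0$. Also $B\to\operatorname{tr}Z$ as $g\to\infty$. Thus $B/\theta$ maps the half-plane $\operatorname{Re}g>g_0$ into a compact subset of itself, and it has a unique fixed point $g(Z)$. Letting $g_0\uparrow g(S)$ gives $\operatorname{Re}g(Z)\ge g(S)$.

At the fixed point,
$$(\theta-b)\operatorname{Re}g=\langle P,S\rangle>(\theta-b)g_0, \tag{9}$$
so $b<\theta$ and $\langle P,S\rangle>0$. Moreover,
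$$|\partial_gB|=\Big|\int\operatorname{tr}(I-tV_t)^2\,U(dt)\Big|\le b. \tag{10}$$
By the implicit function theorem, $g(Z)$ and $\psi(Z)$ are holomorphic.

In operator norm, $\|I-tV_t\|\ge\|Z/g\|/(\|Z/g\|+t)$. Since $b<\theta$ and $U$ has infinite mass, $Z/g$ is bounded. So is $H(Z/g)$, and the bound on $M$ follows.

(iii) The case $Y\propto S$ follows from homogeneity, so assume otherwise. For $\operatorname{Re}z>0$, let
$$f(z)=\langle\nabla\psi(zS+iY),S\rangle=g^{-1}\int\langle V_t,S\rangle\,U(dt).$$
Since $b<\theta$, the integrals of $\|V_t\|$ and $\|V_t\|^2$ are bounded. So $|f(z)|\le C/\|zS+iY\|$. Furthermore,
$$|g|^2\operatorname{Re}f=\operatorname{Re}z\int\operatorname{tr}(SV_tSV_t^*)\,U(dt)+\langle P,S\rangle\operatorname{Re}g\ge-C\operatorname{Re}z,$$
and $|g|$ is bounded below. The maximum principle gives $\operatorname{Re}f\ge0$.

For $|z|\ge u_0$, homogeneity gives $f(z)=z^{-1}\langle\nabla\psi(S+iY/z),S\rangle$. Hence $zf(z)\to\theta$, and $f$ extends continuously, with imaginary values, to the imaginary points with $|z|\ge u_0$. Herglotz's theorem and Stieltjes inversion now give $f(z)=\int(z+iu)^{-1}\mu(du)$, with $\mu$ as stated. The result follows on differentiating $\psi(S+irY)=\theta\log r+\psi(S/r+iY)$ in $r$. ∎

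### *Proof of Theorem 4.2*

Suppose that, for a fixed $q$, there is a sequence $(n,\eta,K)$ with $n\min(1,\eta)\to\infty$ and $m(K)<0$. We pass to subsequences freely. Put $\theta_0=\min(1,\theta)$ and $\lambda=\tau\theta_0$, so that $\lambda\to\infty$.

Since $\theta$ may tend to $0$ or to $\infty$, the estimates must be uniform in $\theta$. Below, $C$ and $\epsilon$ denote positive constants which do not vary along the sequence.

**Step 1: the base point.** Since $m(K)\neq0$, $K$ is interior to the dual cone of $\Omega$. So $\langle K,S\rangle-\tau\psi(S)$ attains its minimum on $\overline\Omega\setminus\{0\}$. After rescaling $K$, the minimizer is some $T\in\mathcal T$.

The gradient of $\psi$ is continuous up to the boundary, and equals $h'(T)$ at $T$. Put $a(X)=\langle W'(T),X\rangle/\theta_0$. Every direction with $a(X)>0$ points into $\Omega$. Therefore
$$\langle K,X\rangle=\tau\langle h'(T),X\rangle+x\,a(X),\qquad x\ge0,\quad x\,\sigma(T)=0 .$$
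Let
$$\phi(X)=\tau\{\psi(T+X)-\psi(T)-\langle h'(T),X\rangle\},\qquad F=e^{-\phi}.$$
By (4), for any $\delta>0$, $m(K)$ is a positive multiple of
$$\int e^{x\,a(X)}F(X)\,dY,\qquad X=\delta I+iY. \tag{11}$$
We show that (11) is eventually positive.

**Step 2: uniform expansions.** Let $t_j$ be the eigenvalues of $T$, and let $\|X\|_T=\|(I+T)^{-1/2}X(I+T)^{-1/2}\|_F$. By (6), $T+t\ge\epsilon(I+T)$ and $T+t\ge\epsilon tI$ for $t\ge1/e$.

The term of degree $j\geq1$ in the expansion of $G(T+X)$ is $\pm\int t\operatorname{tr}\{R_t(XR_t)^j\}\,U(dt)$. Its modulus is at most $(C\|X\|_T)^j$, because
$$\int t\operatorname{tr}\{(I+T)R_t^2\}\,U(dt)=\sum(1+t_i)W'(t_i)\le C.$$

Define the quadratic forms $Q=-\nabla^2G(T)/\theta_0$ and $Q_H=-\nabla^2H(T)/\theta_0$. Explicitly,
$$\theta_0Q(X)=2\int t\operatorname{tr}\{R_t(XR_t)^2\}\,U(dt),\qquad\theta_0Q_H(X)=\int\operatorname{tr}(XR_t)^2\,U(dt).$$
Work in an eigenbasis of $T$. For the $(i,j)$ entry, restrict the first integral to $1\le t\le2+\min(t_i,t_j)$ and the second to $1\le t\le2$. This shows that $\theta_0Q(X)\asymp\|X\|_T^2$ and $Q_H(X)\ge\epsilon Q(X)$ for real $X$.

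For complex $X$, put $[X]^2=Q(\operatorname{Re}X)+Q(\operatorname{Im}X)$ and $|X|^2=|a(X)|^2+[X]^2$. For $[X]\le\epsilon$ we then have
$$\gamma(X):=\{G(T+X)-\theta\}/\theta_0=a(X)-\tfrac12Q(X)+O([X]^3). \tag{12}$$
Likewise, the remainder after the quadratic term of $\tau H(T+X)$ is at most $C\lambda[X]\{Q_H(\operatorname{Re}X)+Q_H(\operatorname{Im}X)\}$.

Let $s=a(T)=\sigma/\theta_0$ and $\beta=Q(T)$. We have $\|T\|_T^2\asymp\sum\min(1,w_j^2)$ and $\sigma\le\min(\theta,q)$. Together with (6), these give $s+\beta\asymp1$.

Now let $X=\delta I+iY$ with $|X|$ small, and write $g(T+X)=e^{-u}$. Then $\operatorname{Re}u\le0$, and $u$ is a zero of
$$\Gamma(u):=\gamma\{e^u(T+X)-T\}=su+\tfrac12(s-\beta)u^2+a(X)+O(|u|^3+|u||X|+|X|^2).$$
For small $u$ with $\operatorname{Re}u\le0$, we have $|s+\frac12(s-\beta)u|\ge\epsilon(s+|u|)$. To see this, treat $s\le\beta/2$ and $s>\beta/2$ separately. So, as long as $u$ is small,
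$$|u|(s+|u|)\le C\{|a(X)|+|X|^2\}. \tag{13}$$
Since $u$ is continuous in $X$ and tends to zero as $X=\delta I\to0$, (13) holds for all $|X|\le\epsilon$. Differentiating $H\{e^v(T+X)\}-\theta v$ in $v$ also gives
$$\tau\psi(T+X)=\tau H(T+X)+\lambda\int_0^u\Gamma(v)\,dv. \tag{14}$$

**Step 3: a local limit and a tail bound.** Put
$$\rho=\min\{(\lambda s)^{-1/2},\lambda^{-1/3}\},\qquad\|Y\|_1^2=\lambda Q_H(Y)+\{\lambda\rho\,a(Y)\}^2,$$
so that $|Y|\le C\lambda^{-1/2}\|Y\|_1$. Take any sequence $\delta>0$ with $\|\delta I\|_1\to0$.

We may assume that $\lambda s\rho^2\to\kappa_2$ and $\lambda(\beta-s)\rho^3\to\kappa_3$. If $\lambda\rho^3\to0$, then $(\kappa_2,\kappa_3)=(1,0)$. Otherwise $s\to0$ and $\kappa_3>0$.

For bounded $\|Y\|_1$, (13) gives $u=O(\rho)$. With $z=\lambda\rho\,a(X)$ and $v$ bounded,
$$\lambda\rho\,\Gamma(\rho v)=\kappa_2v-\tfrac12\kappa_3v^2+z+o(1).$$
The condition $\operatorname{Re}u\le0$ selects the root. Hence (14) gives, uniformly for bounded $\|Y\|_1$,
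$$\phi(X)=\tfrac12\lambda Q_H(Y)+\chi\{i\lambda\rho\,a(Y)\}+o(1), \tag{15}$$
where $\chi(0)=\chi'(0)=0$ and $\chi''(z)=-(\kappa_2^2+2\kappa_3z)^{-1/2}$.

If $\kappa_3=0$, then $e^{-\chi}$ is the Laplace transform of a normal law. If $\kappa_3>0$, it is that of a shifted and exponentially tilted, spectrally positive stable law of index $3/2$. In both cases the law has a continuous, everywhere positive density, and $\operatorname{Re}\chi(iy)\ge\epsilon|y|^{3/2}-C$.

The real part of the limit in (15) thus grows faster than any multiple of $\log\|Y\|_1$. By the convexity in Lemma 4.1(iii), any slope in $\log\|Y\|_1$ reached along a ray persists further out. So for each $l$, eventually,
$$|F(\delta I+iY)|\le C_l(1+\|Y\|_1)^{-l}\quad\text{for all }Y. \tag{16}$$

**Step 4: the case $x=O(\lambda^{2/3})$.** If $x>0$, then $s=0$ and $\lambda\rho=\lambda^{2/3}$. So we may assume that $x/(\lambda\rho)\to x_0$.

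Use coordinates $y\in\mathbb R^N$ which are orthonormal for $\|\cdot\|_1$. Then $\lambda Q_H\to Q_1$ and $\lambda\rho\,a\to\ell$, with $Q_1(y)+\ell(y)^2=\|y\|^2$. By (15), (16) and dominated convergence, a positive multiple of (11) tends to
$$\int\exp\big[ix_0\ell(y)-\tfrac12Q_1(y)-\chi\{i\ell(y)\}\big]\,dy .$$
Up to a positive factor, this is a value of the density of a sum of two independent vectors. One is normal with covariance $Q_1$. The other is $\ell$ times a variable with the law from Step 3. Since $\ell$ and the range of $Q_1$ span $\mathbb R^N$, this density is everywhere positive. This contradicts $m(K)<0$.

**Step 5: derivative bounds when $x/\lambda^{2/3}\to\infty$.** Here the limit in Step 4 degenerates to zero. We integrate by parts instead, so as to isolate the singularity of $F$.

Now $s=0$, $\beta\asymp1$ and $\lambda\rho=\lambda^{2/3}$. Since $\sigma=0$, $T$ has a negative eigenvalue, and so $\operatorname{tr}W'(T)\asymp1$. Let $E=\theta_0I/\operatorname{tr}W'(T)$, so that $a(E)=1$ and $Q_H(E)\le C$.

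Take $X=E/x+iY$, $Z=T+X$ and $g=g(Z)$. Step 3 applies, since $\|E/x\|_1\to0$. Put
$$\bar Q(Y)=\min_{y\in\mathbb R}Q(Y-yT),\qquad D=x^{-1}+|a(Y)|+\bar Q(Y).$$
Write $\lesssim$ for an inequality which holds up to a factor $C(1+|Y|)^C$. We claim that, for all $Y$ and each fixed $j\ge2$,
$$|\partial_E\phi|\le C\lambda^{2/3}(1+\|Y\|_1),\qquad|\partial_E^j\phi|\lesssim\lambda D^{3/2-j}. \tag{17}$$

*(a) We have $1\le|g|\le C(1+|Y|)$.* The lower bound comes from Lemma 4.1.

If $\theta\le1$, then $\|Z\|\le C\sqrt\theta\,|Z|$ and $\|W'(T)-I\|\le C\sqrt\theta$, so $|\operatorname{tr}Z|\le C\theta|Z|$. A large value of $|g|/|Z|$ would then give $|G(Z/g)|<\theta$, which is impossible.

If $\theta>1$, choose $\epsilon$ so that $W\{\epsilon(1+t)\}\le\max\{W(t)-q,1/q\}$ for all $t>-1/e$. Suppose $\|Z/g\|_T\le\epsilon$. Then $Z/g$ is similar to a matrix whose ordered singular values are at most the ordered $\epsilon(1+t_j)$. Now $\operatorname{Re}W(z)\le W(|z|)$, and $W(e^v)$ is convex and increasing in $v$. Weyl's majorant theorem (Bhatia, 1997, Theorem II.3.6) therefore gives
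$$\theta=\operatorname{Re}G(Z/g)\le\sum\max(w_j-q,1/q)\le\max(1,\theta-1),$$
where the last step uses (6). This is also impossible.

*(b) We have $(\theta-b)/\theta_0\gtrsim D^{1/2}$.* Let $X'=Z/g-T$ and $\xi=[X']$, so that $\xi\lesssim1$. With $\hat X=R_t^{1/2}X'R_t^{1/2}$,
$$R_t^{-1/2}(V_t-R_t)=-(I+\hat X)^{-1}\hat XR_t^{1/2}.$$
Hence $\Delta\ge\epsilon\theta_0\xi^2/(1+\xi)^2$ in (8). Since $\langle P,E\rangle\ge0$, (8) and (9) give
$$(\theta-b)(\operatorname{Re}g-1)\ge\Delta\gtrsim\theta_0\xi^2. \tag{18}$$

Next use the identity $gX'=E/x+iY-(g-1)T$ in three ways.

- Applying $a$ gives $g\,a(X')=x^{-1}+ia(Y)$. Also $|a(X')|\lesssim\xi^2$: this follows from (12) and $\gamma(X')=0$ if $\xi\le\epsilon$, and is immediate otherwise.
- Imaginary parts give $\bar Q(Y)\lesssim\xi^2$. Hence $D\lesssim\xi^2$.
- Real parts give $\operatorname{Re}g-1\lesssim\xi+x^{-1}\lesssim\xi$.

With (18), these prove (b).

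*(c) Proof of (17).* Let $J(\zeta,g)=\{B(Z+\zeta E,g)-\theta g\}/\theta_0$. By (10) and (b), $|J_g|\gtrsim D^{1/2}$.

Each eigenvalue $z$ of $Z$ has $\operatorname{Re}(z+gt)\ge\epsilon t$, and so $|z|+t\lesssim|z+gt|$. Now differentiate $B=\sum_z\int gz(z+gt)^{-1}U(dt)$. Every partial derivative of $J$ which involves $\zeta$ is $\lesssim1$. For $j\ge2$,
$$|\partial_g^jJ|\lesssim\theta_0^{-1}\sum_z|z|^2\int_{1/e}^\infty\frac{dt}{(|z|+t)^3}\lesssim\theta_0^{-1}\sum_z\min(1,|z|^2)\lesssim1 .$$
Differentiating $J=0$ implicitly $j$ times produces at most $2j-1$ powers of $1/J_g$. Hence $|\partial_E^jg|\lesssim D^{1/2-j}$ for $j\ge1$.

Finally, $\partial_E\phi=\lambda\{p(Z)-p(T)\}$, where
$$p=\{\operatorname{tr}W'(T)\}^{-1}\sum_z\int(z+gt)^{-1}U(dt).$$
This expression and its partial derivatives in $(\zeta,g)$ are bounded. That gives the second bound in (17), and also the first when $|Y|\ge\epsilon$.

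For $|Y|\le\epsilon$, write $p=\tilde p(u,X)$, where
$$\tilde p(u,X)=e^u\operatorname{tr}h'\{e^u(T+X)\}/\operatorname{tr}W'(T).$$
This function is bounded and holomorphic on a fixed neighborhood of the origin, and $\partial_u\tilde p(0,0)=1$. So $|p(Z)-p(T)|\le C(|u|+|X|)$, and (13) completes the proof of (17).

**Step 6: the limit when $x/\lambda^{2/3}\to\infty$.** Let $k=N+2$. Integrating by parts, (11) equals
$$x^{-k}\int e^{x\,a(X)}(-\partial_E)^kF\,dY .$$
The ratio $\partial_E^kF/F$ is a sum of products of derivatives of $\phi$. Consider a product with $r_1$ factors of order one and $r_2$ factors of higher order. By (17), up to a power of $1+\|Y\|_1$, it is bounded by
$$C\lambda^{2k/3}(\lambda^{2/3}D)^{-\alpha},\qquad\alpha=k-r_1-\tfrac32r_2\in[0,k-\tfrac32]. \tag{19}$$
Only the term $\partial_E^k\phi$ has $\alpha=k-\frac32$.

Define $\|Y\|_2^2=\lambda Q_H(Y)+x^2a(Y)^2+x\bar Q(Y)$. Then
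$$1+\|Y\|_2\le C(1+\|Y\|_1)\min(xD,\ x/\lambda^{2/3}).$$
Combining this with (16) and (19) gives the integrable bound
$$\frac{|\partial_E^kF|}{\lambda x^{k-3/2}}\le C(1+\|Y\|_2)^{-N-1/2}. \tag{20}$$

It remains to find the limit for bounded $\|Y\|_2$. There $D\asymp1/x$, so by (19) only the term $\partial_E^k\phi$ contributes. Write $Y=yT+Y'$, with $Y'$ orthogonal to $T$ for the form $Q$. Then $y\to0$ and $|Y'|=O(x^{-1/2})$.

For complex $\zeta$ with $|\zeta-1|\le\frac12$, write
$$T+\zeta E/x+iY=(1+iy)(T+X_1),\qquad g=(1+iy)e^{-u}.$$
Here $u\to0$ by (13), and $X_1=(\zeta E/x+iY')/(1+iy)$. Substituting into $\gamma\{e^u(T+X_1)-T\}=0$ and using (12) gives
$$\tfrac12\beta xu^2=\omega+o(1),\qquad\omega=\zeta+ixa(Y)+\tfrac12x\bar Q(Y).$$
Since $\operatorname{Re}\omega\ge\frac12$ and $1\le\operatorname{Re}g=1-\operatorname{Re}u+o(|u|)$, we must have $\sqrt x\,u=-\sqrt{2\omega/\beta}+o(1)$.

Now $p=\tilde p(u,X_1)/(1+iy)$, and $X_1$ varies by only $O(1/x)$ with $\zeta$. So, up to a term free of $\zeta$,
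$$\sqrt x\,p=-\sqrt{2\omega/\beta}+o(1)$$
uniformly on the disc. By Cauchy's formula this may be differentiated, with $\partial_E=x\,\partial_\zeta$. Together with (15), it gives at $\zeta=1$
$$\frac{(-\partial_E)^kF}{\lambda x^{k-3/2}}=C\beta^{-1/2}\,\omega^{3/2-k}\,e^{-\lambda Q_H(Y)/2}+o(1),\qquad C>0. \tag{21}$$

Use coordinates which are orthonormal for $\|\cdot\|_2$, and let $\lambda Q_H\to Q_1$, $xa\to\ell$ and $x\bar Q\to Q_2$. By (20) and (21), a positive multiple of (11) tends to
$$\int e^{1+i\ell}\,(1+i\ell+Q_2/2)^{3/2-k}\,e^{-Q_1/2}\,dy .$$
The vectors $E/x$ converge to a unit vector on which $\ell=1$ and $Q_1=Q_2=0$. Integrate first in that direction. By Laplace's integral for the reciprocal gamma function, the result is a positive constant times $e^{-(Q_1+Q_2)/2}$. The limit is therefore positive, which again contradicts $m(K)<0$. ∎
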